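# Gene Regulatory Network Inference When Nonzero Counts Are Also Wrong: Sharp Sample-Size Exponents under Geometric Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell RNA sequencing corrupts expression in two ways: whole genes drop out, and individual molecules are lost or read repeatedly. Test-wise deletion corrects the first error without parametric assumptions, but it needs the nonzero counts to be exact. We determine the optimal sample-size exponent of nonparametric network inference when both errors are present. We consider acyclic networks of $p$ genes with bounded in-degree, geometric conditional tails of ratio $1/r$, unknown self-masking dropouts, and a faithfulness margin $\varepsilon$. For every known gene-wise measurement channel, the best exponent of $1/\varepsilon$ is $2/\omega$, where $\omega$ measures the stability of recovering the histogram of one gene. In particular, the exponent does not grow with the in-degree. When molecules are read independently with a light-tailed read law, $\omega$ is a harmonic measure, and $\varepsilon^{-2/\omega+o(1)}\log p$ cells are necessary and sufficient to recover the Markov equivalence class. The noiseless exponent $2$ survives binomial capture exactly when the efficiency is at least $4/(r+3)$. It survives Poisson sequencing exactly when there are at least $\pi^2/\log r$ reads per molecule. If the capture efficiencies are unknown apart from a lower bound, the same exponent holds under a stronger margin, which is positive for an open dense set of mechanisms when no count drops out with certainty.

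## 1 Introduction

A gene regulatory network (GRN) records which genes directly control the expression of which others. Causal discovery recovers such a network, up to Markov equivalence, from the conditional independence (CI) relations among true expression levels (Spirtes et al., 2000). Single-cell RNA sequencing (scRNA-seq) supplies many samples for this task, but it reports expression only indirectly.

Dai et al. (2024) gave a nonparametric solution for one kind of error. In their *causal dropout model*, a gene is either reported exactly or replaced by zero, and discarding the cells with a zero in the conditioning set restores the true CI relations. They explicitly leave out models in which nonzero values are noisy as well. That case is the usual one for sequencing counts, which are commonly described by binomial or Poisson sampling of molecules (Svensson, 2020; Tang et al., 2020; Sarkar & Stephens, 2021).

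Three lines of work bear on it.

- **Causal discovery under measurement error** has mostly restricted the latent model, for example to linear equations (Zhang et al., 2017; Saeed et al., 2020; Dai et al., 2022; Zhang & Li, 2026) or binary variables (Halpern et al., 2015). Sajadi (2026) treats conditional queries under additive error by sensitivity bounds.
- **Minimax theory for CI testing and structure learning** allows nonparametric mechanisms but assumes exact observations (Canonne et al., 2018; Neykov et al., 2021; Gao et al., 2025).
- **Lossy population recovery** estimates individual probabilities from erased data at a known erasure rate (Moitra & Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). Its rate changes at retention probability $1/2$, a threshold also found in photodetection (Kiss et al., 1995).

Can a network with nonparametric mechanisms be learned from sampled molecules, and from how many cells? A CI test involves up to $d+2$ noisy genes when the in-degree is $d$, so one might expect to pay the exponent of deconvolution $d+2$ times. We show that it is paid once, and that this much is unavoidable.

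**Contributions.** Under the degree, tail and margin assumptions of §3, we prove the following.

**1)** For any known channel, a signed version of test-wise deletion attains the optimal exponent, which is a one-gene quantity (Theorem 1).

**2)** For light-tailed molecule-level channels, we compute this exponent and locate its phase transitions. The lower bound holds even for purely activating, monotone regulation (Theorem 2 and Corollary 1).

**3)** With unknown gene-specific capture efficiencies above a known floor, the exponent is unchanged, provided the margin accounts for recalibration (Theorem 3).

To our knowledge, these are the first matching upper and lower bounds for nonparametric causal discovery under count noise.

Several tools are borrowed. The closest technical precedent is Polyanskiy et al. (2017), from whom we take the use of generating functions and analytic interpolation. Moduli of continuity as a source of minimax rates go back to Donoho & Liu (1991). Our estimator is Tikhonov regularization under a source condition (Engl et al., 1996), and its treatment of products is in the spirit of Smolyak (1963).

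## 2 A Causal Model for Noisy Counts and Motivation

### 2.1 Dropouts Followed by a Measurement Channel

Let $\mathbb N=\{0,1,\dots\}$. The true molecule counts $\mathbf Z\in\mathbb N^p$, with $p\ge3$, follow a directed acyclic graph (DAG) $G$. The target is the completed partially directed graph (CPDAG) that represents the Markov equivalence class of $G$. We observe $n$ independent cells, each generated by

$$Y_i=(1-D_i)Z_i,\qquad X_i\sim K(\cdot\mid Y_i). \tag{1}$$

Given $\mathbf Z$, the dropout indicators are independent, with $\Pr(D_i=0\mid\mathbf Z)=\beta_i(Z_i)$. The retention curves $\beta_i$ are unknown. The *channel* $K$ is a Markov kernel from $\mathbb N$ to a countable set, applied independently to each gene. Only $\mathbf X$ is observed. The channel is known in §3 and partly unknown in §4.

### 2.2 Common Noise Models as Instances

We call $K$ *molecule-level* if each molecule independently produces a number of reads with a nonconstant generating function $\varphi$. Then $K(\cdot\mid y)$ has generating function $\varphi^y$.

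**Example 1 (Dropouts only).** The choice $\varphi(s)=s$ gives the model of Dai et al. (2024) for counts.

**Example 2 (Binomial capture).** If $X_i\sim\operatorname{Bin}(Y_i,q)$, then $\varphi(s)=1-q+qs$. We call this *thinning* with efficiency $q\in(0,1]$.

**Example 3 (Poisson sequencing).** If $X_i\sim\operatorname{Poisson}(tY_i)$, then $\varphi(s)=e^{t(s-1)}$. The depth $t>0$ is the mean number of reads per molecule.

### 2.3 Motivation: Why Deleting Cells Is No Longer Enough

**Example 4.** Consider $Z_1\leftarrow Z_2\to Z_3$, where $Z_2$ has full support and the two targets are binary, with means strictly increasing in $Z_2$. Apply thinning with $q<1$ and no dropouts. Let $X_2'$ be any randomized function of $X_2$, such as an imputed value or a decision to keep the cell.

Given $X_2'$, the variable $Z_2$ remains nondegenerate. Two strictly increasing functions of a nondegenerate variable have positive covariance. Hence $\operatorname{Cov}(X_1,X_3\mid X_2')>0$ almost surely, although $Z_1$ and $Z_3$ are independent given $Z_2$.

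So no selection or imputation based on the regulator's count removes the false dependence. We will instead give cells weights that may be negative.

## 3 Causal Discovery from Noisy Counts

A *query* is a triple $(i,j,S)$ with $i\ne j$, $S\subseteq[p]\setminus\{i,j\}$ and $|S|\le d$. Write $T=\{i,j\}\cup S$. For a finite nonnegative measure $P$ on $\mathbb N^T$, define

$$\Delta(P)=\sum_{y\in\{1,2,\dots\}^S}\ \sum_{a,b\in\mathbb N}\left|P(a,b,y)-\frac{P(a,\cdot,y)\,P(\cdot,b,y)}{P(\cdot,\cdot,y)}\right|.$$

A dot denotes summation, and strata of mass zero contribute nothing. For $S=\varnothing$ there is one stratum. Thus $\Delta$ measures the dependence that remains after test-wise deletion.

A query is *required* in either of two cases:

- $i$ and $j$ are adjacent;
- $i$ and $j$ are nonadjacent and have a common neighbor that is a collider in $S$ or a non-collider outside $S$.

**Assumptions.** Fix $d\ge2$, $r>1$ and $M\ge r^2$, and put $\mu(z)=Mr^{-z}$.

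- **(A1)** $\mathbf Z$ is Markov to $G$, and every gene has at most $d$ parents.
- **(A2)** $\Pr(Z_i\ge z\mid \mathbf Z_{\operatorname{pa}(i)})\le\mu(z)$ for all $i$, $z$ and parent values.
- **(A3)** The law $P$ of $\mathbf Y_T$ has $\Delta(P)\ge\varepsilon$ for every required query, where $0<\varepsilon\le1$.

No functional form is imposed on the mechanisms. (A2) says that a gene's output is limited whatever its regulators do. Negative binomial mechanisms with bounded shape and mean burst size at most $b$ satisfy it for every $r<1+1/b$ and a suitable $M$.

(A3) is a quantitative form of adjacency and orientation faithfulness (Ramsey et al., 2006; Uhler et al., 2013). As in Dai et al. (2024), it asks that dependence be visible on nonzero strata. If every $\beta_i\ge\beta_0$ on positive counts, the margin of $\mathbf Y$ is at least $\beta_0^{d+2}/4$ times that of $\mathbf Z$ (Lemma 1).

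Let $n^*(p,\varepsilon)$ be the least number of cells with which some estimator returns the CPDAG with probability at least $2/3$ under every model satisfying (A1)–(A3).

### 3.1 Conditional Independence Estimation with Signed Weights

For a sequence $\nu$ on $\mathbb N$, write $K\nu(x)=\sum_zK(x\mid z)\nu(z)$. Put

$$\lambda=K\mu,\qquad \|f\|_*^2=\sum_{x:\lambda(x)>0}\frac{|f(x)|^2}{\lambda(x)}.$$

**Definition 1 (One-gene exponent).** The exponent $\omega=\omega(K)$ is the supremum of all $\theta\ge0$ for which some constant $C$ satisfies

$$\|\nu\|_1\le C\|K\nu\|_*^{\theta}\qquad\text{for all real }\nu\text{ with }|\nu|\le\mu. \tag{2}$$

We use $0^0=1$. Scaling $\nu$ shows that $\omega\in[0,1]$.

A subscript $T$ denotes a tensor product over the genes in $T$, and $\|\cdot\|_*$ on joint tables is defined with $\lambda_T$. Conditioning successively along a topological order, (A2) gives

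$$\Pr(\mathbf Y_T\ge y)\le\Pr(\mathbf Z_T\ge y)\le\mu_T(y). \tag{3}$$

Let $a(z)=(1+z)\mu(z)$, and let $e_y$ be the indicator of $y$. Define operators on $\ell^2(\mathbb N)$ by $Au=\lambda^{-1/2}K(au)$ and $B=A^*A$. We estimate the law of $\mathbf Y_T$ by

$$\widehat P(y)=\frac1n\sum_{c=1}^n\kappa_y\big(\mathbf X_T^{(c)}\big),\qquad \kappa_y=\lambda_T^{-1/2}A_T\big(B_T+n^{-1}I\big)^{-1}a_T(y)e_y. \tag{4}$$

In Example 1, $\kappa_y$ is a multiple of $e_y$, so estimating $\Delta$ uses exactly the cells that test-wise deletion keeps. In general the weights take both signs. The regularization is applied to the joint operator $B_T$, which is what prevents the losses of different genes from compounding.

**Proposition 1 (One exponent for any number of genes).** Let $0<\theta<\omega$. There is $C=C(K,\mu,\theta)$ such that, for every nonempty $T$:

1. If $|\nu|\le\mu_T$, then $\|\nu\|_1\le C^{|T|}\|K_T\nu\|_*^\theta$.
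2. If the cells have law $K_TP$ for a probability law $P\le\mu_T$, then $\mathbb E\|\widehat P-P\|_1\le C^{|T|}n^{-\theta/2}$.

### 3.2 Network Recovery through Any Channel

**Definition 2 (Test-wise reweighting).** Split the cells into equal batches. For each query, compute (4) in every batch, and take the median of $\Delta(\widehat P_+)$, where $\widehat P_+$ is the positive part. Declare independence if the median is below $\varepsilon/2$.

Remove the edge between $i$ and $j$ if some query $(i,j,S)$ is declared independent, and record one such $S$. Orient an unshielded triple $i-k-j$ as a collider exactly when $k\notin S$. Complete the orientation by the rules of Meek (1995a).

**Theorem 1 (The network exponent is the one-gene exponent).** Assume (A1)–(A3), and let $K$ be any known channel.

1. For $0<\theta<\omega$, there is $C=C(K,\mu,\theta)$ such that test-wise reweighting, with of order $d\log(p/\alpha)$ batches, returns the CPDAG with probability at least $1-\alpha$ whenever
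$$n\ge C^d\,\varepsilon^{-2/\theta}\log(p/\alpha).$$
2. For $\theta>\omega$, there are arbitrarily small $\varepsilon$ such that $n^*(p,\varepsilon)\ge\varepsilon^{-2/\theta}\log p$ for all $p\ge3$.

In particular, a number of cells polynomial in $1/\varepsilon$ suffices if and only if $\omega>0$. The procedure never estimates the dropout curves.

### 3.3 The Exponent of Molecule-Level Noise

Let $K$ be molecule-level. We call it *light-tailed* if $\varphi(R)=r$ for some $R>1$ strictly inside the disc of convergence of $\varphi$. Examples 1–3 are light-tailed. Put

$$E=\{\varphi(s):|s|\le\sqrt R\}.$$

This is a compact subset of the disc $|s|<r$. Let $h(s)$ be the probability that planar Brownian motion started at $s$ meets $E$ before leaving that disc.

**Theorem 2 (Sharp sample size).** Assume (A1)–(A3), and let $K$ be a known light-tailed molecule-level channel. Then

$$\omega=\min_{|s|=1}h(s)>0,\qquad n^*(p,\varepsilon)=\varepsilon^{-2/\omega+o(1)}\log p,$$

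as $\varepsilon\to0$, uniformly in $p\ge3$. The lower bound holds even without dropouts and with every mechanism stochastically nondecreasing in every parent.

The data determine the generating function of a gene accurately on $E$. Recovering its histogram requires that function on the unit circle, and $h$ measures the cost of continuing it there.

**Corollary 1 (Two thresholds).** Under the assumptions of Theorem 2:

1. For binomial capture, $\omega=1$ if and only if $q\ge4/(r+3)$. Below this threshold,
$$\omega=\frac{\log\tanh\!\big(\frac{\ell_++\ell_-}{2}+\operatorname{artanh}\frac1r\big)}{\log\tanh\frac{\ell_+-\ell_-}{2}},\qquad \ell_\pm=\operatorname{artanh}\frac{1-q\pm\sqrt{q(q+r-1)}}{r}.$$
2. For Poisson sequencing, $\omega=1$ if and only if $t\ge\pi^2/\log r$.

For $r=2$, the Poisson threshold is about $14.2$ reads per molecule, and the binomial formula gives these rounded values.

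| Capture efficiency $q$ | $\ge0.8$ | $0.5$ | $0.3$ | $0.1$ |
|---|---|---|---|---|
| Exponent $2/\omega$ | $2$ | $4.3$ | $7.0$ | $12.8$ |

## 4 On Unknown Capture Efficiencies

Now suppose that $X_i\sim\operatorname{Bin}(Y_i,q_i)$, where all we know is that $q_i\in[q,1]$ for a fixed $q\in(0,1)$. Then (A3) no longer identifies the network.

**Example 5.** Let $Z_1$ be uniform on $\{1,2\}$, and let $Z_2,Z_3$ be independent $q$-thinnings of $Z_1$. Use no dropouts and efficiencies $(q,1,1)$. The three observed counts are exchangeable. The forks centered at genes $1$, $2$ and $3$ therefore explain the same data, and each satisfies (A1)–(A3) for some $\varepsilon>0$.

The margin must exclude such coincidences. Write $\rho\circ P$ for the law obtained by thinning coordinate $k$ with efficiency $\rho_k$. For a given query, let $\mathcal N$ be the set of laws $P'$ on $\mathbb N^T$ with $\Delta(P')=0$ whose upper tails are bounded by $\mu_T$ as in (3). Define

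$$\Delta^*(P)=\min\Big\{\|\rho\circ P-\rho'\circ P'\|_1:\ P'\in\mathcal N,\ \ \rho,\rho'\in[q,1]^T,\ \ \max(\rho_k,\rho'_k)=1\ \text{for all }k\Big\}.$$

The minimum exists because $\mathcal N$ is closed and tight, hence compact in $\ell^1$. If $\Delta^*(P)=0$, then for some efficiencies the counts on $T$ have exactly the law produced by a member of $\mathcal N$. So $\Delta^*(P)>0$ is necessary for those counts to reveal the dependence at all admissible efficiencies.

**Theorem 3 (Recovery without calibration).** Assume (A1) and (A2), with unknown efficiencies in $[q,1]$. Let $\omega$ be the exponent of thinning with efficiency $q$.

1. Under (A3) with $\Delta^*$ in place of $\Delta$, the minimax number of cells is $\varepsilon^{-2/\omega+o(1)}\log p$, uniformly in $p\ge3$.
2. Fix $G$ and strictly positive retention curves. Give the mechanisms satisfying (A2) the topology of entrywise convergence. Those with $\Delta^*>0$ for every required query form an open dense set. One estimator, using only $d$, $\mu$ and $q$, is consistent on all these sets.

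## 5 Conclusion and Discussions

Under geometric tails and a faithfulness margin, nonparametric GRN inference remains possible when nonzero counts are wrong. The three sources of difficulty enter the bound differently. The number of genes enters logarithmically, the in-degree enters through a constant factor $C^d$, and the channel and the tail ratio set the exponent. Below the thresholds of Corollary 1, better capture or deeper sequencing therefore changes the power law itself.

These are worst-case statements for weak edges, and particular networks or parametric families may be much easier. The estimators use a known tail bound. We make no claim about running time and report no experiments. Feedback, hidden regulators and unobserved cell-to-cell variation in efficiency remain outside the model.

## Appendix A. Proofs of Main Results

Constants $c,C>0$ may depend on the channel, $\mu$, $d$, $q$ and fixed exponents. They never depend on $p$, $n$, $\varepsilon$ or $\delta$. In §A.2 and the upper bound of §A.3, they are also independent of $d$ and $T$.

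### A.1 Three Preliminary Lemmas

**Lemma 1.** For finite nonnegative measures, $|\Delta(P)-\Delta(P')|\le4\|P-P'\|_1$. If $P'$ arises from $P$ by independent self-masking dropouts, then $\Delta(P')\le\Delta(P)$. If the retention curves are at least $\beta_0$ on positive counts, then also $\Delta(P')\ge\frac14\beta_0^{|T|}\Delta(P)$.

*Proof.* For a nonnegative matrix $N$ with row sums $u$, column sums $v$ and mass $m$, put $N^\perp=uv^\top/m$. Its derivative in a direction $\dot N$ is

$$\dot uv^\top/m+u\dot v^\top/m-uv^\top\dot m/m^2,$$

which has $\ell^1$ norm at most $3\|\dot N\|_1$. Integrating along a segment and summing over strata proves the first claim.

On a nonzero stratum $y$, dropouts multiply $N$ by $\prod_{k\in S}\beta_k(y_k)$ and apply a Markov kernel to each of its two indices. These operations commute with $N\mapsto N^\perp$ and do not increase $\ell^1$ norms. Each kernel has an inverse that fixes $e_0$ and sends $e_z$ to $e_z/\beta(z)+(1-1/\beta(z))e_0$ for $z\ge1$. This inverse has norm at most $2/\beta_0$, which gives the last claim. ∎

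In particular, a d-separated query has $\Delta=0$ under the law of $\mathbf Y_T$. This is the observation of Dai et al. (2024).

**Lemma 2.** If all d-separated queries are declared independent and all required queries dependent, the graph search in Definition 2 returns the CPDAG.

*Proof.* Adjacent pairs keep their edge. A nonadjacent pair is d-separated by the parents of one of its members, so it loses its edge. The recorded query is not required. Its conditioning set therefore contains every common neighbor that is a non-collider, and none that is a collider. The skeleton and the unshielded colliders determine the CPDAG. ∎

Both lower bounds use the following construction. Take two networks $P_0,P_1$ on the same two or three genes, with different CPDAGs and no dropouts. Form $N=\lfloor p/3\rfloor$ independent blocks, and set the remaining genes to the constant $1$. The *block family* consists of the network in which every block is $P_0$ and the $N$ networks in which exactly one block is $P_1$.

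In a required query, $i$ and $j$ lie in the same block. Conditioning genes outside that block only multiply $\Delta$ by the probability that they are all nonzero.

**Lemma 3.** Suppose the observed block laws satisfy $\chi^2(Q_1\|Q_0)\le\chi$. Any estimator that is correct with probability $2/3$ throughout the block family needs $n\ge c\chi^{-1}\log p$.

*Proof.* Compare the all-$P_0$ network with the uniform mixture of the other $N$. The likelihood ratio is an average of $N$ independent variables with mean $1$ and variance at most $e^{n\chi}-1$. If $n\chi\le\log(1+N/4)$, its variance is at most $1/4$, so the total variation distance is at most $1/4$. A correct estimator requires distance at least $1/3$. ∎

### A.2 Proof of Proposition 1

By Cauchy–Schwarz, $|K\nu(x)|^2\le\lambda(x)\sum_zK(x\mid z)|\nu(z)|^2/\mu(z)$. Hence

$$\|K\nu\|_*^2\le\sum_z|\nu(z)|^2/\mu(z). \tag{5}$$

In particular, $A$ is bounded.

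For $0<\delta\le1/2$, choose $L=O(\log(1/\delta))$ with $\sum_{z>L}(1+z)^2\mu(z)\le\delta^2$. If $|\nu|\le a$, removing the entries above $L$ changes both $\|\nu\|_1$ and $\|K\nu\|_*$ by at most $\delta$. We call this *truncation*.

**Step 1: one gene.** Fix $\theta_1\in(\theta,\omega)$. Suppose that $\|u\|\le1$ and $\|Au\|\le2^{-l}$, with $l\ge1$. Truncate $au$ with $\delta=2^{-l}$ and divide by $L+1$. The result is bounded by $\mu$, so (2) yields

$$\|au\|_1\le C\,l\,2^{-l\theta_1}. \tag{6}$$

Letting $l\to\infty$ shows that $A$ is injective.

Let $\Pi_l$ be the spectral projection of $B^{1/2}$ on $(2^{-l-1},2^{-l}]$ for $l\ge1$, and on $(1/2,\infty)$ for $l=0$. Put $v_z=a(z)e_z$. For $l\ge1$, applying (6) to unit vectors in the range of $\Pi_l$ gives

$$\|\Pi_lv_z\|\le\min\{a(z),\,Cl2^{-l\theta_1}\}.$$

Since $a$ decays exponentially, $\sum_z\|\Pi_lv_z\|\le C(l+1)^22^{-l\theta_1}$ for every $l\ge0$. Therefore $\psi_z=B^{-\theta/2}v_z$ exists, and

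$$\Gamma:=\sum_z\|\psi_z\|\le C\sum_{l\ge0}(l+1)^22^{-l(\theta_1-\theta)}<\infty.$$

**Step 2: several genes.** Let $m=|T|$. Fractional powers of positive operators respect tensor products. Thus $v_y=\bigotimes_kv_{y_k}$ and $\psi_y=\bigotimes_k\psi_{y_k}$ satisfy

$$v_y=B_T^{\theta/2}\psi_y,\qquad\sum_y\|\psi_y\|=\Gamma^m,$$

with the same $\theta$ for every $m$.

If $|\nu|\le\mu_T$, then $u=\nu/a_T$ has $\|u\|\le2^m$, and $\nu(y)=\langle\psi_y,B_T^{\theta/2}u\rangle$. Hölder's inequality for the spectral measure gives

$$\|B_T^{\theta/2}u\|\le\|A_Tu\|^\theta\|u\|^{1-\theta}.$$

Since $\|A_Tu\|=\|K_T\nu\|_*$, summing over $y$ proves part 1.

**Step 3: the estimator.** Put $u=P/a_T$. Then $\mathbb E\widehat P(y)=\langle v_y,B_T(B_T+n^{-1}I)^{-1}u\rangle$, so the absolute bias is at most

$$\|\psi_y\|\,\|u\|\sup_{b\ge0}\frac{b^{\theta/2}n^{-1}}{b+n^{-1}}\le2^mn^{-\theta/2}\|\psi_y\|.$$

Because $K_TP\le\lambda_T$, the variance is at most

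$$\frac1n\big\|A_T(B_T+n^{-1}I)^{-1}v_y\big\|^2\le\frac{\|\psi_y\|^2}{n}\sup_{b\ge0}\frac{b^{1+\theta}}{(b+n^{-1})^2}\le n^{-\theta}\|\psi_y\|^2.$$

Summing the absolute bias and the standard deviation over $y$ proves part 2. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Use batches of $\lceil C^d\varepsilon^{-2/\theta}\rceil$ or more cells. By (3), Proposition 1, Lemma 1 and Markov's inequality, each batch estimates a given $\Delta$ within $\varepsilon/4$ with probability at least $3/4$. There are at most $2p^{d+2}$ queries. By Hoeffding's inequality, of order $d\log(p/\alpha)$ batches make all medians accurate within $\varepsilon/4$ with probability $1-\alpha$. Now apply Lemma 2.

**Lower bound.** Choose $\theta_1\in(\omega,\theta)$, with $\theta_1<1$ if $\omega<1$. We claim that there are arbitrarily small $\delta>0$ and sequences $|\nu|\le\mu$ with

$$\|K\nu\|_*\le\delta,\qquad\|\nu\|_1\ge\delta^{\theta_1},\qquad\Big|\sum_z\nu(z)\Big|\le\tfrac12\|\nu\|_1.$$

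If $\omega<1$, the first two properties follow from the failure of (2) at $\theta_1$. The third then follows from $|\sum\nu|=|\sum K\nu|\le\|\mu\|_1^{1/2}\delta$. If $\omega=1$, take $\nu=c\delta(e_0-e_1)$.

Let $W$ have law $\mu/\|\mu\|_1$, and let $U$ be binary. Under $P_0$, $U$ is an independent fair coin. Under $P_1$,

$$\Pr(U=1\mid W=z)=\frac12+\frac{\nu(z)}{4\mu(z)}.$$

Both networks satisfy (A1) and (A2). The third property gives $\Delta(P_1)\ge\|\nu\|_1/(4\|\mu\|_1)$. Each gene is nonzero with conditional probability at least $\min(1/r,1/4)$. So the block family satisfies (A3) with $\varepsilon=c\delta^{\theta_1}$.

Even if $U$ is observed exactly, the $\chi^2$ divergence of the observed block laws is at most $C\|K\nu\|_*^2$. Lemma 3 gives $n^*\ge c\varepsilon^{-2/\theta_1}\log p$, which exceeds the stated bound for small $\varepsilon$. ∎

### A.4 Proof of Theorem 2

The set $E$ is compact and connected and has more than one point. We use the following standard facts about such sets (Ransford, 1995, Chapter 4).

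- The function $h$ is continuous on $|s|\le r$. In the open disc it is positive, superharmonic, and harmonic off $E$. It equals $1$ on $E$ and $0$ on $|s|=r$. It is below $1$ on the component of the complement of $E$ that adjoins the boundary circle.
- *Two-constants theorem.* If a polynomial $F$ satisfies $|F|\le J$ on $|s|\le r$ and $|F|\le J\delta$ on $E$, then $|F(s)|\le J\delta^{h(s)}$.
- *Riesz representation.* There is a finite positive measure $\tau$ on $E$ with
$$h(s)=\int\log\frac1{|b_\zeta(s)|}\,d\tau(\zeta),\qquad b_\zeta(s)=\frac{r(s-\zeta)}{r^2-\bar\zeta s}.$$

Put $\omega_0=\min_{|s|=1}h(s)>0$.

**Step 1: the observation norm.** The number $\lambda(x)R^x/M$ is the expected number of visits to $x$ by a random walk whose steps have generating function $\varphi(Rs)/r$. These steps are nonnegative and have finite positive mean. By the discrete renewal theorem (Feller, 1968, Chapter XIII), the expected number of visits has a positive finite limit along the multiples of the span, and it is zero elsewhere. Thus $\lambda(x)\asymp R^{-x}$ wherever $\lambda(x)>0$.

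Let $\nu$ be finitely supported, possibly complex, and put $F(s)=\sum_z\nu(z)s^z$. The generating function of $K\nu$ is $F\circ\varphi$. Parseval's identity on $|s|=\sqrt R$ gives

$$\|K\nu\|_*\le C\max_E|F|. \tag{7}$$

Conversely, suppose $|\nu|\le\mu$ and $\|K\nu\|_*\le\delta\le1/2$. Then $|K\nu|\le\min(\delta\sqrt\lambda,\lambda)$, so

$$\max_E|F|\le\sum_x|K\nu(x)|R^{x/2}\le C\sum_x\min(\delta,R^{-x/2})\le C\delta\log(1/\delta). \tag{8}$$

**Step 2: $\omega\ge\omega_0$.** Let $|\nu|\le\mu$ and $\|K\nu\|_*\le\delta\le1/4$. Truncate $\nu$, and let $F$ be the resulting polynomial. It is bounded by $M(L+1)$ on $|s|\le r$. By (8), it is bounded by $C\delta\log(1/\delta)$ on $E$. The two-constants theorem gives $|F|\le C\delta^{\omega_0}\log(1/\delta)$ on the unit circle. By Cauchy–Schwarz and Parseval,

$$\|\nu\|_1\le\delta+C\sqrt{L+1}\,\delta^{\omega_0}\log(1/\delta).$$

Hence (2) holds for every $\theta<\omega_0$.

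**Step 3: a nearly invisible perturbation.** Let $w(z)=(r-1)r^{-z}$, a probability law on $\{1,2,\dots\}$. Fix a small $\gamma>0$. For every sufficiently small $\delta$, we construct an integer $3\le L=O(\log(1/\delta))$ and a real sequence $\nu$ supported on $\{1,\dots,L-1\}$ such that

$$|\nu|\le w,\qquad\|\nu\|_1\ge\delta^{\omega_0+\gamma},\qquad\|K\nu\|_*+\|K(z\nu)\|_*\le\delta^{1-\gamma}. \tag{9}$$

Here $z\nu$ is the sequence $z\mapsto z\nu(z)$.

We first find an analytic $F_0$ with $|F_0|\le1$ on $|s|<r$, with $|F_0|\le\delta$ on $E$, and with $\max_{|s|=1}|F_0|\ge\delta^{\omega_0+o(1)}$. If $\omega_0=1$, take the constant $\delta$.

Otherwise, choose $s_0$ on the unit circle with $h(s_0)=\omega_0$, so that $s_0\notin E$. We use the classical discretization of a potential. For each $N$, choose $N$ points of $E$ so that their empirical measures converge weakly to $\tau/|\tau|$, where $|\tau|$ is the total mass. Let $\Phi_N$ be the product of the corresponding factors $b_\zeta$. Then

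$$|\Phi_N(s_0)|=e^{-(\omega_0+o(1))N/|\tau|},\qquad\max_E|\Phi_N|\le e^{-(1-o(1))N/|\tau|}.$$

The first relation is weak convergence. For the second, cap the kernel $\log(1/|b_\zeta(s)|)$ at a level $J$. The capped kernel is continuous on $E\times E$, so its empirical averages converge uniformly in $s$. By Dini's theorem, its $\tau$-integral increases uniformly to $h=1$ on $E$ as $J\to\infty$. We take $F_0=\Phi_N$ for the least $N$ with $\max_E|\Phi_N|\le\delta$.

By Cauchy's inequality, the coefficients of $F_0$ are bounded by $r^{-z}$. Their $\ell^1$ norm is at least $\max_{|s|=1}|F_0|$. Keep the terms of degree at most $L-2$, with $L$ chosen so that the omitted terms have total modulus at most $\delta^2$ on $|s|\le\varphi(\sqrt R)$. This is possible because $\varphi(\sqrt R)<r$, and that disc contains both $E$ and the unit circle. Multiply the truncated series by $(1-1/r)s$ to obtain a polynomial $F$.

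The coefficients of $F$ have the required support, are bounded by $w$, and have $\ell^1$ norm at least $\delta^{\omega_0+o(1)}$. Moreover, $|F|\le C\delta$ on $E$ and $|F|\le CL$ on $|s|\le r$. Since $h\ge1-\gamma/2$ on a fixed neighborhood of $E$, the two-constants theorem and Cauchy's derivative estimate give

$$\max_E|sF'(s)|\le CL\delta^{1-\gamma/2}.$$

Apply (7) to $F$ and to $sF'$. Finally, take the real or the imaginary parts of the coefficients, whichever has the larger $\ell^1$ norm. This proves (9).

Since $w\le\mu$ and $\gamma$ is arbitrary, (9) implies $\omega\le\omega_0$. Thus $\omega=\omega_0$, and the upper bound on $n^*$ follows from Theorem 1.

**Step 4: two monotone networks.** With $\nu$ as in (9), put

$$\eta=\frac1{100L},\qquad\sigma=\frac{\nu}{w},\qquad f(z)=\frac13+\frac{\min(z,L)}{3L},\qquad g=f+\eta\operatorname{sgn}\sigma.$$

Let $W\sim w$, and specify binary genes $U,V$ through their moments given $W$.

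| Network | Graph | Mean of $U$ | Mean of $V$ | Covariance |
|---|---|---|---|---|
| $P_0$ | $U\leftarrow W\to V$ | $f+\eta\sigma$ | $g$ | $0$ |
| $P_1$ | the same, plus $U\to V$ | $f$ | $g$ | $\eta^2\lvert\sigma\rvert$ |

Under $P_1$,

$$\Pr(V=1\mid W,U)=g+\eta^2|\sigma|\,\frac{U-f}{f(1-f)},$$

which is nondecreasing in $U$.

Under either law, consider the mean of one target given $W=z$, with or without conditioning on the other target. It lies within $2\eta$ of $f(z)$, and it equals $f(z)$ for $z\ge L$. It therefore lies in $[1/4,3/4]$ and rises by at least $1/(4L)$ at each step up to $L$. Both networks are thus well defined and monotone, and they satisfy (A1) and (A2).

*The observed laws are close.* Under $P_0$, the conditional mean of $UV$ is $fg+\eta\sigma f+\eta^2|\sigma|$. It follows that

$$(P_0-P_1)(W=z,U=u,V=v)=\eta\,(2u-1)\,\nu(z)\,f(z)^v(1-f(z))^{1-v}.$$

On the support of $\nu$, the function $f$ is affine. For each $(u,v)$, this difference is therefore a combination of $\nu$ and $z\nu$ with bounded coefficients.

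We also have $P_0(z,u,v)\ge w(z)/16$. Furthermore $Kw\ge c\lambda$, except at $x=0$ when $\varphi(0)=0$, where both observed laws vanish. By (9), the observed $\chi^2$ divergence is at most $C\delta^{2-2\gamma}$, even if $U$ and $V$ are seen exactly.

*The margin is large.* For later use, we allow each gene to be thinned with any efficiency in $[q,1]$, and we mark thinned genes with a tilde. The present proof needs only efficiencies equal to $1$. We use two elementary bounds:

- $\Delta$ is at least the absolute conditional covariance of any two indicators of the tested genes, summed over nonzero strata with their probabilities.
- If a variable has mass at least $c$ at both $1$ and $2$, then two bounded nondecreasing functions of it have covariance at least $c^2$ times the product of their increments from $1$ to $2$.

The function $z\mapsto\Pr(\widetilde W\ge2\mid W=z)$ is nondecreasing, with first increment at least $q^2$. Hence $\mathbf 1\{\widetilde W\ge2\}$ has covariance at least $c/L$ with each thinned target. This holds both marginally and given that the other thinned target equals $1$. Likewise, $\operatorname{Cov}(\widetilde U,\widetilde V)\ge c/L^2$ under both laws.

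Under $P_1$, the law of total covariance and the monotonicity of $f$ and $g$ give

$$\operatorname{Cov}(\widetilde U,\widetilde V\mid\widetilde W)\ge q^2\eta^2\,\mathbb E\big[|\sigma(W)|\,\big|\,\widetilde W\big].$$

Since $\Pr(\widetilde W\ge1\mid W)\ge q$, the nonzero strata contribute at least $q^3\eta^2\|\nu\|_1$.

These cases cover all required queries within a block. Conditioning genes from other blocks cost a factor of at most $(4/q)^d$. Since $\|\nu\|_1\le1$, every required query in the block family satisfies

$$\Delta(\rho\circ P)\ge cL^{-2}\|\nu\|_1\qquad\text{for all }\rho\in[q,1]^T. \tag{10}$$

Given a small $\varepsilon$, choose $\delta$ so that $\varepsilon=\delta^{\omega+2\gamma}$. Then (A3) holds, and Lemma 3 gives

$$n^*(p,\varepsilon)\ge c\,\varepsilon^{-(2-2\gamma)/(\omega+2\gamma)}\log p.$$

As $\gamma$ is arbitrary, the theorem follows. ∎

### A.5 Proof of Corollary 1

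**Binomial capture.** Here $R=1+(r-1)/q$, so $E$ is the disc with center $1-q$ and radius $\sqrt{q(q+r-1)}$. It contains the unit circle exactly when this radius is at least $2-q$, that is, when $q(r+3)\ge4$.

Otherwise, put $\zeta=r\tanh\frac{\ell_++\ell_-}2\ge0$. The map $b_\zeta$ sends $|s|<r$ to the unit disc, and it sends $E$ to the concentric disc of radius $\tanh\frac{\ell_+-\ell_-}2$. Outside $E$, therefore,

$$h(s)=\frac{\log|b_\zeta(s)|}{\log\tanh\frac{\ell_+-\ell_-}2}.$$

On the unit circle, $|b_\zeta|$ is largest at $s=-1$, which lies outside $E$. This gives the formula and shows that $\omega<1$.

**Poisson sequencing.** Here $R=1+(\log r)/t$, and

$$E=\{e^\xi:|\xi+t|^2\le t^2+t\log r\}.$$

If $t\log r\ge\pi^2$, every $\xi\in[-i\pi,i\pi]$ is allowed, so $E$ contains the unit circle. If $t\log r<\pi^2$, note that every logarithm $\xi$ of a point of $[-r,-1]$ has $|\xi+t|^2\ge t^2+\pi^2$. This segment then misses $E$ and joins $-1$ to the boundary, so $h(-1)<1$. ∎

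### A.6 Proof of Theorem 3

Let $K$ be thinning with efficiency $q$, and write $H(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$.

**Part 1, upper bound.** For a query, let $\mathcal Q=\{\mathbf q'\circ P':P'\in\mathcal N,\ \mathbf q'\in[q,1]^T\}$. If the query is d-separated, the observed law $Q=\mathbf q\circ P$ belongs to $\mathcal Q$.

Suppose instead that $\Delta^*(P)\ge\varepsilon$, and take any $Q'=\mathbf q'\circ P'\in\mathcal Q$. Put $\bar q_k=\max(q_k,q_k')$, $\rho_k=q_k/\bar q_k$ and $\rho'_k=q'_k/\bar q_k$. Then $\nu=\rho\circ P-\rho'\circ P'$ has $\|\nu\|_1\ge\varepsilon$. Thinning preserves the tail bound (3), so both laws in this difference are at most $\mu_T$, and $|\nu|\le\mu_T$.

Thin $Q$ and $Q'$ further, with efficiencies $q/\bar q_k$. The resulting laws $Q_1,Q_2$ are at most $\lambda_T$, and their difference is $K_T\nu$. By data processing,

$$\|K_T\nu\|_*\le2H(Q_1,Q_2)\le2H(Q,Q').$$

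Proposition 1 now gives $H(Q,\mathcal Q)\ge c\varepsilon^{1/\theta}$ for each $0<\theta<\omega$.

Since $Q\le\mu_T$, the empirical law $\widehat Q$ of $n\ge2$ cells satisfies

$$\mathbb EH^2(\widehat Q,Q)\le\sum_x\min\{1/n,\,2Q(x)\}\le C(\log n)^{d+2}/n. \tag{11}$$

Declare independence when the median of $H(\widehat Q,\mathcal Q)$ over $O(\log p)$ batches is below $c\varepsilon^{1/\theta}/2$. Batches of $\varepsilon^{-2/\theta-o(1)}$ cells suffice. The argument of §A.3 and Lemma 2 complete the bound.

**Part 1, lower bound.** Use the monotone block family of §A.4, with every efficiency equal to $q$. By (10), it is enough to prove

$$\Delta^*(P)\ge c\min_{\rho\in[q,1]^T}\Delta(\rho\circ P)$$

for its marginals $P$. Let $(\rho,\rho',P')$ attain the minimum $\xi=\Delta^*(P)$. Since $\Delta\le2$, we may assume $\xi\le w(1)/4$. Let $\mathbf Y'\sim P'$, and consider a coordinate with $\rho'_k<1$, so that $\rho_k=1$.

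*Gene $k$ is a copy of $W$.* The thinned $Y'_k$ has mass at most $\xi$ at $0$ and at least $3w(1)/4$ at $1$. By the tail bound, there is a constant $z_0$ with $\Pr(Y'_k>z_0)\le w(1)/4$. For $1\le z\le z_0$,

$$\Pr(\operatorname{Bin}(z,\rho'_k)=0)\ge\frac{1-\rho'_k}{z_0}\Pr(\operatorname{Bin}(z,\rho'_k)=1).$$

Averaging over $z$ gives $\xi\ge(1-\rho'_k)w(1)/(2z_0)$. Thinning therefore changes this coordinate with probability at most $(1-\rho'_k)\mathbb EY'_k\le C\xi$.

*Gene $k$ takes values in $\{0,1\}$.* Then $q^2\Pr(Y'_k\ge2)\le\xi$. On $\{0,1\}$, thinning is the same as a dropout with constant retention probability.

Together, these cases show that $\rho'\circ P'$ is within $C\xi$ in $\ell^1$ of a law obtained from $P'$ by dropouts alone. That law has $\Delta=0$ by Lemma 1. The Lipschitz bound in the same lemma gives $\Delta(\rho\circ P)\le C\xi$, as needed.

**Part 2.** Entrywise convergence of mechanisms gives $\ell^1$ convergence of the joint laws, by Scheffé's lemma. The function $\Delta^*$ is 1-Lipschitz, and there are finitely many queries. Hence the set is open.

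For density, cap the output of every mechanism at a level $m\ge1$. This preserves (A2), and the capped mechanisms converge to the original ones as $m\to\infty$. Only the rows with parent values at most $m$ now matter. Under (A2), they range over a full-dimensional convex polytope within a product of probability simplices.

Every DAG has a faithful law on any finite state spaces with at least two states each (Meek, 1995b). A required query is d-connected, so under such a law it is dependent on some stratum. After relabeling states, we may take that stratum to be $\mathbf Z_S=(m,\dots,m)$. Some $2\times2$ minor of this slice is therefore a nonzero polynomial in the mechanism entries. An arbitrarily small move within the polytope makes these finitely many minors nonzero at once.

Suppose that $\Delta^*(P)=0$ for a required query of the resulting network. Then $\rho\circ P=\rho'\circ P'$ for some $P'\in\mathcal N$. Thinning keeps all molecules with positive probability, so $P'$ is supported on $\{0,\dots,m\}^T$.

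Compare the slices $y_S=(m,\dots,m)$ of the two sides. Dropouts and thinning act on such a slice by a positive scalar and by triangular matrices with positive diagonals, so they preserve its rank. The left slice has rank at least two, and the right slice has rank at most one. This contradiction proves density.

Finally, declare independence when $H(\widehat Q,\mathcal Q)\le n^{-1/4}$. By (11), the separation proved in part 1, and Lemma 2, this estimator is consistent whenever all required margins $\Delta^*$ are positive. ∎
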